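# A Short Proof of the Oracle Property for Penalized Variable Selection in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Summary.** Ertefaie, Asgharian and Stephens (2013) select confounders by penalizing a joint likelihood for response and treatment, and state that the resulting estimator has the oracle property. Read literally, their conditions on the penalty contradict each other. Read as they are used, the conditions are insufficient: we give a model in which both conclusions fail. We add a local Lipschitz condition on the likelihood, make the penalty conditions precise, and prove both conclusions for the global maximizer. The rate, sparsity and asymptotic normality are derived from one inequality. The proof uses no second derivative of the density, no chaining and no weak convergence of processes.

*Keywords:* Contraction inequality, Oracle property, Penalized likelihood, Variable selection.

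## 1. Introduction

An analyst who estimates a treatment effect from observational data must decide which covariates to adjust for. Leaving out a confounder causes bias, while adjusting for a variable that predicts only treatment costs precision. Ertefaie, Asgharian and Stephens (2013), henceforth EAS, make this decision by penalizing a likelihood in which the response and treatment models share coefficients. Their main result, Theorem 1, is an *oracle property*: the zero coefficients are estimated as exactly zero, and the others are estimated as precisely as if the zeros were known. A distinctive aim of that theorem is to avoid second derivatives of the density.

Several routes to such results are available. Fan and Li (2001) assume three derivatives and treat a suitably chosen local maximizer, with separate arguments for its rate, sparsity and limit law. EAS appeal to the likelihood theory of Ibragimov and Has'minskii (1981). Kinoshita and Yoshida (2019) treat global maximizers in a general setting, taking a large deviation inequality and a locally uniform quadratic expansion as hypotheses. Ertefaie et al. (2018) replace the likelihood by a particular convex objective, and so obtain a different theorem. For unpenalized likelihoods, van der Vaart (1998, Theorem 5.39) avoids second derivatives through a Lipschitz condition. His proof rests on bracketing entropy, chaining and a decomposition of the parameter space into shells.

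The aim of this paper is an elementary proof that keeps the global maximizer and needs only first-order smoothness. Apart from the law of large numbers and the central limit theorem, its main tool is an inequality with a two-line proof, taken from Maurer (2016), who extends an argument of Meir and Zhang (2003). We use it to compare the remainder of the log-likelihood with a random linear function and with Brownian motion. Subtracting a quadratic inside a supremum to localize it is an idea of Liang et al. (2015). The consistency step follows Wald (1949), the comparison of slopes follows Fan and Li (2001) and EAS, and the final completion of a square follows Pollard (1985).

We do not prove the theorem under unchanged hypotheses, except in the vacuous sense explained in Section 3.1. The conclusions are those of EAS, but the hypotheses are repaired, and Section 4 shows that none of the repairs can simply be omitted.

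## 2. Preliminaries & Notation

### 2.1. The likelihood

Let $Z=(Y,D,X)$ consist of a response, a binary treatment and covariates. Up to a factor free of $\eta=(\beta,\alpha)$, the density considered by EAS is
$$
f(z;\eta)=f\{y\mid d,g(x;\alpha),\beta\}\,\Pr\{D=d\mid h(x;\alpha)\}. \tag{1}
$$
Our proof applies to any family of densities $f(z;\eta)$ with respect to a measure $\tau$, where $\eta\in\Xi\subset\mathbb R^r$ and $r$ is fixed.

The observations $Z_1,\dots,Z_n$ are independent with density $f(z;\eta_0)$, $\eta_0\in\Xi$. EAS regard (1) as a working model, but their proofs and their covariance formula refer to sampling from it, as ours do. Write $\eta_0=(\eta_{01},0)$, where $\eta_{01}\in\mathbb R^s$ contains $\beta$ and the non-zero entries of $\alpha$. Other vectors are split into blocks in the same way. Let $I=I(\eta_0)$ be the Fisher information and $I_{11}$ its leading $s\times s$ block, which EAS denote by $I(\eta_{01})$.

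### 2.2. Penalized estimation

Define
$$
L_n(\eta)=\sum_{i=1}^n\log\frac{f(Z_i;\eta)}{f(Z_i;\eta_0)},\qquad
Q_n(\eta)=L_n(\eta)-n\sum_{j=1}^r p_{nj}(\eta_j),
$$
with $p_{nj}\equiv0$ on the coordinates of $\beta$. The index $j$ allows for the weighted penalties $p_{nj}=\nu_jp^*_{\lambda_n}$ of EAS. The maximum penalized likelihood estimator $\hat\eta=(\hat\eta_1,\hat\eta_2)$ is any measurable maximizer of $Q_n$ over the closure $\bar\Xi$.

Section 3 states the conditions and the theorem, Section 4 gives the counterexamples, and Section 5 compares the proof with earlier ones. The proofs are in the Appendix.

## 3. Penalization and the Oracle Property

### 3.1. The original conditions

Condition P2 of EAS requires, among other things, that $\sup_{t\ne0}\sqrt n\,p_n'(t)\to0$. Their condition P3 requires that $\inf_{0<t<B_n}p_n'(t)\to\infty$, where $B_n\to0$. No penalty satisfies both, since the infimum is at most the supremum. The literal statement of their theorem is therefore true but empty.

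In their proofs, P2 is applied to the non-zero coefficients and P3 to the zero coefficients. We adopt this reading.

### 3.2. Main Theorem

We impose the following conditions on the penalties.

- **P1.** Each $p_{nj}$ is continuous, even, non-decreasing in $|t|$ and differentiable away from $0$, and $p_{nj}(0)=0$.

- **P2\*.** There are $\delta>0$ and $\epsilon_n\to0$ such that, for $j\le s$ and $|t|\le\delta$,
$$
p_{nj}(\eta_{0j})\le\epsilon_n,\qquad |p_{nj}(\eta_{0j}+t)-p_{nj}(\eta_{0j})|\le\epsilon_n(n^{-1}+t^2).
$$

- **P3\*.** For some positive $B_n\to0$, the slope $c_n=\min_{j>s}\inf_{0<t<B_n}p_{nj}'(t)$ satisfies $c_n\to\infty$ and $nc_nB_n\to\infty$.

The original P2, imposed for $j\le s$, implies P2\* by the mean value theorem and the bound $|t|/\sqrt n\le n^{-1}+t^2$. The original P3, imposed for $j>s$, implies P3\* whenever $B_n\ge1/n$; EAS do not specify the size of $B_n$. The three conditions can hold for a penalty common to all entries of $\alpha$. An example is $p_n(t)=n^{-1/4}(1-e^{-\sqrt n|t|})$ with $B_n=n^{-1/2}$.

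The conditions on the likelihood are listed in Appendix A. Conditions C1–C5 are those of EAS, and C6 is the added Lipschitz condition.

**Theorem 1 (Oracle properties).** *Assume C1–C6, P1, P2\*, P3\* and $\det I\ne0$. Then, as $n\to\infty$,*

*(a) $\Pr(\hat\eta_2=0)\to1$;*

*(b) $\sqrt n(\hat\eta_1-\eta_{01})\xrightarrow{d}N(0,I_{11}^{-1})$.*

**Remark 1.** EAS list C5, the existence of the Fisher information, only under (b). It is implicit in their part (a), which assumes that the information matrix is non-singular.

**Remark 2.** The penalties may depend on the data, provided that the limits in P2\* and P3\* hold in probability. The proof never takes the expectation of a penalty.

**Remark 3.** Suppose in addition that, near $\eta_0$, the gradient of $\log f(z;\cdot)$ exists and is Lipschitz with an integrable constant. Then $c_n\to\infty$ may be weakened to $\sqrt n\,c_n\to\infty$; see Appendix C. This version covers the two penalties that EAS use in practice:

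- SCAD with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, taking $B_n=\lambda_n$.
- The weighted LASSO $\lambda_n\nu_j|t|$ with $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$, taking $B_n=n^{-1/2}$. Here we require $\nu_j=O_p(1)$ for $j\le s$ and $1/\nu_j=O_p(n^{-1/2})$ for $j>s$.

### 3.3. The Proof Summary

1. A finite covering and the law of large numbers give consistency (Lemma 5).
2. A comparison inequality (Lemma 3) bounds $L_n(\eta_0+u/\sqrt n)$ by a quadratic in $u$, with error $o_p(1+\|u\|^2)$ and with equality for bounded $u$ (Lemma 4).
3. We compare $\hat\eta$ with the maximizer of this quadratic on the true submodel. The resulting inequality (7) gives the rate, places $\hat\eta_2$ where the penalty is steeper than the likelihood, and identifies the limit of $\hat\eta_1$.

## 4. Counterexamples

The principal repair is C6.

**Proposition 2.** *There is a model of the form (1), with scalar $\beta$ and $\alpha$ and with $\alpha_0=0$, that satisfies C1–C5, has $\det I(\eta)\neq0$ throughout $\Xi$, and has the following property. For every penalty on $\alpha$ that satisfies P1 and $p_n(t)\le n|t|$,*
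$$
\Pr(\hat\alpha=0)\to0\qquad\text{and}\qquad\sqrt n\,|\hat\beta-\beta_0|\xrightarrow{p}\infty .
$$

In this model P2 has no non-zero penalized coefficient to act on. The proposition covers the penalty $n|t|$, which satisfies P3 for every choice of $B_n$, and also the example in Section 3.2.

The remaining repairs are needed even for a sample from $N(\alpha,1)$ with $\Xi=(-2,2)$.

*The interval in P3 cannot be arbitrarily short.* Take $\alpha_0=0$ and $p_n(t)=n^{-2}(1-e^{-n^3|t|})$. Then P3 holds with $B_n=n^{-3}$, but $np_n\le1/n$. Hence $\hat\alpha=0$ forces $n\bar Y^2/2\le1/n$ or $|\bar Y|>2$, an event whose probability tends to zero.

*It is not enough to control the derivatives in P2 near the true value.* Take $\alpha_0=1$ and $p_n(t)=1-e^{-n|t|}$, whose derivatives are exponentially small near $1$. Then $Q_n(0)/n\xrightarrow{p}-1/2$, whereas the supremum of $Q_n/n$ over $|\alpha-1|\le1/2$ tends in probability to $-1$. Thus $\hat\alpha$ is inconsistent. The first inequality of P2\* excludes this case.

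## 5. Discussion

The proof is shorter than the earlier routes for two reasons. First, the rate and the limit law come from the same inequality. We need no construction of a local maximizer, no penalized score equation and no argmax theorem. Second, the uniform control of the likelihood comes from Lemma 3. It replaces the large deviation and tightness arguments of the Ibragimov–Has'minskii approach, and the chaining and shell arguments of the empirical process approach. Since C1–C4 serve only to give existence and consistency, the case of zero penalty also reproves Theorem 5.39 of van der Vaart (1998) without those tools.

We do not claim that C6 is the weakest possible addition. As in EAS, the result is pointwise in $\eta_0$ and concerns a fixed dimension, so the warnings of Leeb and Pötscher (2008) about non-uniformity apply.

## Appendix A. Required conditions

Parameters range over $\bar\Xi$. Let $H^2(\eta,\eta^*)=\int\{f^{1/2}(z;\eta)-f^{1/2}(z;\eta^*)\}^2d\tau$.

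- **C1.** $\Xi$ is bounded and open.
- **C2.** $f(z;\cdot)$ is continuous on $\bar\Xi$ for almost every $z$.
- **C3.** $\kappa_\eta(\gamma)=\inf_{\|\eta^*-\eta\|>\gamma}H^2(\eta,\eta^*)>0$ for $\eta\in\Xi$ and $\gamma>0$.
- **C4.** For $\eta\in\bar\Xi$, $w_\eta(\delta)=\int\sup_{\|b\|\le\delta}\{f^{1/2}(z;\eta+b)-f^{1/2}(z;\eta)\}^2d\tau\to0$ as $\delta\to0$.
- **C5.** The Fisher information is finite in the sense of Ibragimov and Has'minskii (1981): the map $\eta\mapsto f^{1/2}(\cdot;\eta)$ is differentiable in $L_2(\tau)$ on $\Xi$.
- **C6.** Let $\ell(z;b)=\max[\log\{f(z;\eta_0+b)/f(z;\eta_0)\},-1]$. There are $\delta>0$ and a function $m$ with $\mathbb E\,m(Z)^2<\infty$ such that, almost surely,
$$
|\ell(Z;b)-\ell(Z;b^*)|\le m(Z)\|b-b^*\|\qquad\text{for all }\|b\|,\|b^*\|\le\delta .
$$

Condition C6 holds if $\log f(z;\cdot)$ is Lipschitz near $\eta_0$ with a constant that has a finite second moment. It also holds if $f^{1/2}(z;\cdot)$ is Lipschitz near $\eta_0$ with a constant in $L_2(\tau)$. In particular, it holds for the Gaussian linear and logistic working models of EAS when $\mathbb E\|X\|^4<\infty$.

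We use the notation
$$
\sigma(z;b)=\{f(z;\eta_0+b)/f(z;\eta_0)\}^{1/2}-1 .
$$
Expanding the square in $H^2$, and using $\log(1+t)\le t$, gives
$$
2\,\mathbb E\,\sigma(Z;b)=-H^2(\eta_0,\eta_0+b),\qquad L_n(\eta_0+b)\le2\sum_{i=1}^n\sigma(Z_i;b). \tag{2}
$$
Since $f^{1/2}\ge0$ and $\eta_0$ is an interior point, the derivative in C5 at $\eta_0$ vanishes almost everywhere on $\{f(z;\eta_0)=0\}$. It can therefore be written as $\frac12\psi f^{1/2}(\cdot;\eta_0)$, where $\psi$ is the score and $I=\mathbb E\,\psi\psi^\top$. Thus, as $b\to0$,
$$
\mathbb E\{\sigma(Z;b)-\tfrac12b^\top\psi(Z)\}^2=o(\|b\|^2),\qquad
H^2(\eta_0,\eta_0+b)=\tfrac14b^\top Ib+o(\|b\|^2). \tag{3}
$$
Comparing the linear terms in (2) and (3) shows that $\mathbb E\psi=0$. Hence
$$
\Delta_n=n^{-1/2}\sum_{i=1}^n\psi(Z_i)\xrightarrow{d}N(0,I).
$$

## Appendix B. Lemmas

For a function $\rho(z;u)$, write $\mathbb G_n\rho(u)=n^{-1/2}\sum_i\{\rho(Z_i;u)-\mathbb E\rho(Z;u)\}$. The first lemma is a form of the contraction inequality of Maurer (2016), and the proof uses his argument.

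**Lemma 3.** *Let $T$ be a closed ball centred at $0$, and let $V$ be a centred Gaussian process on $T$ with continuous paths. Suppose that $\rho(z;0)=0$ and*
$$
\{\rho(z;u)-\rho(z;v)\}^2\le K(z)\,\mathbb E\{V(u)-V(v)\}^2\qquad(u,v\in T),
$$
*where $\mathbb EK(Z)<\infty$. Then there is a random variable $S\ge0$, independent of $V$, such that $\mathbb ES^2\le2\pi\,\mathbb EK$ and, for all $c\ge0$,*
$$
\mathbb E\sup_{u\in T}\{|\mathbb G_n\rho(u)|-c\|u\|^2\}\le2\,\mathbb E\sup_{u\in T}\{SV(u)-c\|u\|^2\}.
$$

*Proof.* By continuity and monotone convergence, we may replace $T$ by a finite subset containing $0$.

Let $\varepsilon$ be a random sign and $U$ an integrable process with the same law as $-U$. Let $F$ and $a$ be functions on $T$ with $a(u)-a(v)\le\mathbb E|U(u)-U(v)|$ for all $u,v$. If $u$ maximizes $F+a$ and $v$ maximizes $F-a$, then
$$
\begin{aligned}
2\,\mathbb E\max(F+\varepsilon a)&\le F(u)+F(v)+\mathbb E|U(u)-U(v)|\\
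&\le\mathbb E\max(F+U)+\mathbb E\max(F-U)=2\,\mathbb E\max(F+U).
\end{aligned}\tag{4}
$$

Now take an independent copy $Z_1^*,\dots,Z_n^*$ of the sample and independent random signs $\varepsilon_i$. Put $a_i(u)=\rho(Z_i;u)-\rho(Z_i^*;u)$. Jensen's inequality and the symmetry of $a_i$ give
$$
\mathbb E\max_u\{\mathbb G_n\rho(u)-c\|u\|^2\}\le\mathbb E\max_u\Big\{n^{-1/2}\sum_i\varepsilon_ia_i(u)-c\|u\|^2\Big\}.
$$
Condition on both samples and set $k_i=\sqrt{\pi/2}\,\{K(Z_i)^{1/2}+K(Z_i^*)^{1/2}\}$. Since $V$ is Gaussian, $a_i(u)-a_i(v)\le k_i\,\mathbb E|V(u)-V(v)|$. Let $V_1,\dots,V_n$ be independent copies of $V$. By (4), applied conditionally on the other terms, we may replace each $\varepsilon_ia_i$ in turn by $k_iV_i$ without decreasing the expectation.

The process $n^{-1/2}\sum_ik_iV_i$ has the law of $SV$, where $S^2=n^{-1}\sum_ik_i^2$, and $\mathbb ES^2\le2\pi\,\mathbb EK$. The same bound holds for $-\rho$. Both maxima are non-negative, as $u=0$ shows, so adding the two bounds completes the proof. ∎

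**Lemma 4.** *Assume C5 and C6. Let $u_n$ be random vectors with $u_n/\sqrt n\xrightarrow{p}0$. Then*
$$
\sum_{i=1}^n\ell(Z_i;u_n/\sqrt n)=u_n^\top\Delta_n-\tfrac12u_n^\top Iu_n+o_p(1+\|u_n\|^2). \tag{5}
$$
*The left side is at least $L_n(\eta_0+u_n/\sqrt n)$. If $u_n=O_p(1)$, the two are equal with probability tending to one.*

*Proof.* The inequality holds by the definition of $\ell$. Since $\mathbb Em^2<\infty$, we have $\max_im(Z_i)=o_p(\sqrt n)$. If $u_n=O_p(1)$, then $\max_i|\ell(Z_i;u_n/\sqrt n)|\xrightarrow{p}0$, so with probability tending to one no term is truncated. It remains to prove (5).

*The mean.* We can write $\ell=\max\{2\log(1+\sigma),-1\}=2\sigma-\sigma^2+\sigma^2\theta(\sigma)$, where $\theta$ is bounded on $[-1,\infty)$ and tends to $0$ at $0$. By (3) and dominated convergence,
$$
\mathbb E\,\sigma^2|\theta(\sigma)|\le2\sup|\theta|\;\mathbb E(\sigma-\tfrac12b^\top\psi)^2+\tfrac12\|b\|^2\,\mathbb E\{\|\psi\|^2|\theta(\sigma)|\}=o(\|b\|^2).
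$$
By (2) and (3), both $-2\,\mathbb E\sigma$ and $\mathbb E\sigma^2$ equal $\frac14b^\top Ib+o(\|b\|^2)$. Therefore
$$
\mu(b):=\mathbb E\,\ell(Z;b)=-\tfrac12b^\top Ib+o(\|b\|^2). \tag{6}
$$

*The fluctuation.* For $\|u\|\le\delta\sqrt n$, put $\rho_n(z;u)=\sqrt n\,\ell(z;u/\sqrt n)-u^\top\psi(z)$. Then
$$
\sum_i\ell(Z_i;u/\sqrt n)=u^\top\Delta_n+n\mu(u/\sqrt n)+\mathbb G_n\rho_n(u).
$$
By (6), it suffices to show that $R_n=\sup_u|\mathbb G_n\rho_n(u)|/(1+\|u\|^2)$ tends to zero in mean. The function $\rho_n(z;\cdot)$ vanishes at $0$ and is Lipschitz with constant $M=m+\|\psi\|$. Fix $A>0$. We apply Lemma 3 twice.

First take $V(u)=u^\top\xi$, with $\xi$ standard normal in $\mathbb R^r$, and take $K=M^2$ and $c=1/A$. Maximizing a quadratic gives
$$
\mathbb E\sup_u\{|\mathbb G_n\rho_n(u)|-\|u\|^2/A\}\le\tfrac12A\,\mathbb E(S^2\|\xi\|^2)\le\pi rA\,\mathbb EM^2 .
$$

Next let $e_n(z)=\sup_{\|u\|\le A}|\rho_n(z;u)|$. By (3) and $\ell=2\sigma+O(\sigma^2)$, we have $\rho_n(Z;u)\xrightarrow{p}0$ for each $u$. The supremum $e_n$ exceeds the maximum over a finite $\gamma$-net by at most $\gamma M$, so $e_n(Z)\xrightarrow{p}0$. As $e_n\le AM$, dominated convergence gives $\mathbb E(Me_n)\to0$. For $\|u\|,\|v\|\le A$,
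$$
\{\rho_n(z;u)-\rho_n(z;v)\}^2\le2e_n(z)M(z)\sum_j|u_j-v_j| .
$$
The sum on the right is the increment variance of $V(u)=\sum_jW_j(u_j)$, where the $W_j$ are independent two-sided Brownian motions. Brownian motion has an integrable maximum on a bounded interval. Hence Lemma 3, with $K=2Me_n$ and $c=0$, gives
$$
\mathbb E\sup_{\|u\|\le A}|\mathbb G_n\rho_n(u)|\le4\{\pi\,\mathbb E(Me_n)\}^{1/2}\;\mathbb E\sup_{\|u\|\le A}V(u)\to0 .
$$

Finally, treating $\|u\|\le A$ and $\|u\|>A$ separately,
$$
R_n\le\sup_{\|u\|\le A}|\mathbb G_n\rho_n(u)|+\frac1A+\frac1{A^2}\sup_u\{|\mathbb G_n\rho_n(u)|-\|u\|^2/A\}.
$$
Thus $\limsup_n\mathbb ER_n\le(1+\pi r\,\mathbb EM^2)/A$, and $A$ is arbitrary. ∎

## Appendix C. Proof of Theorem 1

Put $\hat u=\sqrt n(\hat\eta-\eta_0)$ and $\tilde u=(I_{11}^{-1}\Delta_{n1},0)$. Then $\tilde u=O_p(1)$ and $\tilde u^\top\Delta_n=\tilde u^\top I\tilde u$. By Lemma 5 below, $\hat u/\sqrt n\xrightarrow{p}0$. In particular, $\eta_0+\tilde u/\sqrt n$ and $(\hat\eta_1,0)$ lie in $\Xi$ with probability tending to one.

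Apply Lemma 4 to both sides of $Q_n(\hat\eta)\ge Q_n(\eta_0+\tilde u/\sqrt n)$. By P2\*, the penalty terms with $j\le s$ on the two sides differ by $o_p(1+\|\hat u\|^2)$. We obtain
$$
\tfrac12\hat u^\top I\hat u-\hat u^\top\Delta_n+\tfrac12\tilde u^\top I\tilde u+n\sum_{j>s}p_{nj}(\hat\eta_j)\le o_p(1+\|\hat u\|^2). \tag{7}
$$
The matrix $I$ is positive definite, $\Delta_n=O_p(1)$, and the last two terms on the left are non-negative. Hence (7) gives $\hat u=O_p(1)$, and then $n\sum_{j>s}p_{nj}(\hat\eta_j)=O_p(1)$.

**Part (a).** By P1 and the mean value theorem, $p_{nj}(t)\ge c_n\min(|t|,B_n)$ for $j>s$. Since $nc_nB_n\to\infty$, the bound just obtained forces $|\hat\eta_j|<B_n$ for all $j>s$, with probability tending to one. By C6 and the last assertion of Lemma 4, again with probability tending to one,
$$
0\le Q_n(\hat\eta_1,\hat\eta_2)-Q_n(\hat\eta_1,0)\le\Big\{\sum_{i=1}^nm(Z_i)-nc_n\Big\}\|\hat\eta_2\| . \tag{8}
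$$
The sum is $O_p(n)$ and $c_n\to\infty$. The factor in braces is therefore negative with probability tending to one, and then $\hat\eta_2=0$.

**Part (b).** When $\hat u_2=0$, the left side of (7) equals $\frac12(\hat u_1-\tilde u_1)^\top I_{11}(\hat u_1-\tilde u_1)$. The right side is $o_p(1)$. Therefore
$$
\sqrt n(\hat\eta_1-\eta_{01})=I_{11}^{-1}\Delta_{n1}+o_p(1)\xrightarrow{d}N(0,I_{11}^{-1}).\qquad∎
$$

*Proof of Remark 3.* Under the additional assumption, $\|\nabla L_n(\eta)\|\le\sqrt n\|\Delta_n\|+O_p(n)\|\eta-\eta_0\|$ uniformly near $\eta_0$. This is $O_p(\sqrt n)$ on the segment from $(\hat\eta_1,0)$ to $\hat\eta$. We may thus replace $\sum_im(Z_i)$ in (8) by $O_p(\sqrt n)$, and $\sqrt n\,c_n\to\infty$ suffices. ∎

## Appendix D. Consistency of the penalized estimator

**Lemma 5.** *Under C1–C4, P1 and P2\*, the maximum of $Q_n$ is attained and $\hat\eta\xrightarrow{p}\eta_0$.*

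*Proof.* The function $e^{Q_n}$ is almost surely continuous on the compact set $\bar\Xi$, so the maximum is attained.

Fix $\gamma>0$. Let $\kappa=\kappa_{\eta_0}(\gamma)$ and $\mathcal B=\{b:\eta_0+b\in\bar\Xi,\ \|b\|\ge2\gamma\}$, which we may assume is non-empty. For $b\in\mathcal B$, (2) and the Cauchy–Schwarz inequality give
$$
\mathbb E\sup_{\|b^*-b\|\le\delta}2\sigma(Z;b^*)\le-\kappa+2w_{\eta_0+b}(\delta)^{1/2}.
$$
By C4, this is at most $-\kappa/2$ for some $\delta=\delta(b)>0$. Finitely many of the corresponding open balls cover $\mathcal B$. By (2) and the law of large numbers, $\sup_{b\in\mathcal B}L_n(\eta_0+b)\le-n\kappa/4$ with probability tending to one. On the other hand,
$$
L_n(\hat\eta)\ge Q_n(\hat\eta)\ge Q_n(\eta_0)\ge-ns\epsilon_n .
$$
Hence $\Pr(\hat\eta-\eta_0\in\mathcal B)\to0$. ∎

## Appendix E. Proof of Proposition 2

The construction adapts the familiar fact that a sinusoid with a free frequency can fit arbitrarily many points (see Vapnik, 1995). This appendix is not used in the proof of Theorem 1.

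*The model.* Let $\Xi=(-1/4,1/4)^2$, $\eta_0=(0,0)$, $X\equiv1$ and $g=h=\alpha$. With $\phi$ the standard normal density, set
$$
f(y,d;\beta,\alpha)=\frac{1+\alpha(2d-1)}2\,(1+\beta d\operatorname{sgn}y)\,\phi(y)\,q(y;\eta).
$$
For $\beta\ne0$, define
$$
q(y;\eta)=\frac{1+a\cos(\omega y)}{1+ae^{-\omega^2/2}},\qquad\omega=\exp(\beta^{-4}),\qquad a=a(\eta)=4\beta^2\sin(\omega\alpha).
$$
For $\beta=0$, put $a=0$ and $q=1$. Since $|a|\le1/4$, the function $\phi q$ is an even probability density. Thus $f$ is a density of the form (1), under which $|Y|$ is independent of $(D,\operatorname{sgn}Y)$.

*The conditions.* C1 is clear. We have $q=1+O(\beta^2)$ uniformly in $y$ and $\alpha$, and $f/\phi$ is bounded away from zero and infinity. This gives C2, and C4 follows by dominated convergence.

Where $\beta\neq0$, the function $f^{1/2}$ is smooth in $\eta$, with gradient locally bounded by a multiple of $(1+|y|)\phi^{1/2}(y)$. Where $\beta=0$, the factor $q$ has derivative zero, uniformly in $y$. Hence $f^{1/2}$ is differentiable throughout $\Xi$, both pointwise and in $L_2$, and C5 holds.

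The law of $(D,\operatorname{sgn}Y)$ determines $\eta\in\bar\Xi$, so C3 follows by continuity and compactness. The information in this pair is diagonal, with positive entries $(1+\alpha)/\{2(1-\beta^2)\}$ and $1/(1-\alpha^2)$. The independent variable $|Y|$ adds a non-negative definite matrix, so $\det I(\eta)\neq0$.

*An upper bound.* Write $L_n(\eta)=\Lambda_n(\eta)+\sum_i\log q(Y_i;\eta)$, where
$$
\Lambda_n(\eta)=\sum_i\log\{1+\alpha(2D_i-1)\}+\sum_i\log(1+\beta D_i\operatorname{sgn}Y_i).
$$
The variables $2D_i-1$ and $D_i\operatorname{sgn}Y_i$ are centred, non-degenerate and bounded by one. For $|t|\le1/4$ we have $t-t^2\le\log(1+t)\le t-t^2/4$. Hence, uniformly in $\eta$,
$$
-O_p(\sqrt n)\|\eta\|-n\|\eta\|^2\le\Lambda_n(\eta)\le O_p(1).
$$
Also $\log q\le\log\{(1+|a|)/(1-|a|)\}\le3|a|$. Therefore
$$
Q_n(\hat\eta)\le O_p(1)+3n|a(\hat\eta)|. \tag{9}
$$

*A lower bound.* Consider the $6^n+1$ points $ke^n(Y_1,\dots,Y_n)/(2\pi)$ modulo $1$, for $k=0,\dots,6^n$. Two of them lie in the same cube of side $1/6$. Subtracting, we find $k\in\{1,\dots,6^n\}$ such that $\omega_*=ke^n$ satisfies $\cos(\omega_*Y_i)\ge1/2$ for every $i$.

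Put $\beta_*=(\log\omega_*)^{-1/4}$ and $\alpha_*=\pi/(2\omega_*)$. Since $e^n\le\omega_*\le e^{3n}$,
$$
(3n)^{-1/2}\le\beta_*^2\le n^{-1/2},\qquad0<\alpha_*\le2e^{-n}.
$$
For large $n$, the point $\eta_*=(\beta_*,\alpha_*)$ lies in $\Xi$ and has $a(\eta_*)=4\beta_*^2$. Consequently
$$
\sum_i\log q(Y_i;\eta_*)\ge n\log(1+2\beta_*^2)-ne^{-\omega_*^2/2}\ge2n\beta_*^2-O(1).
$$
The penalty term at $\eta_*$ is at most $n^2\alpha_*=o(1)$. Combining these facts with the lower bound on $\Lambda_n$ gives
$$
Q_n(\hat\eta)\ge Q_n(\eta_*)\ge n\beta_*^2-O_p(n^{1/4})\ge\sqrt{n/3}-O_p(n^{1/4}). \tag{10}
$$

By (9) and (10), $3n|a(\hat\eta)|\ge\sqrt n/2$ with probability tending to one. Since $a$ vanishes when $\alpha=0$, this implies $\hat\alpha\ne0$. Since $|a|\le4\beta^2$, it also implies $n\hat\beta^2\ge\sqrt n/24$. ∎
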